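# "Rough Magic": Nonsmooth Functionals of Volatility Matrix under Jump and Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Integrated functionals of the volatility matrix are known to obey a stable central limit theorem at the optimal rate $n^{1/4}$, under noise and jumps, when the test function has three continuous derivatives. This paper determines how many derivatives are needed. Under the existing assumptions on the model, the answer is two. If volatility has a nondegenerate and regular Brownian component, the answer is the activity index $\beta\in[1,2]$ of the volatility jumps. When these jumps have finite variation, one weak derivative suffices, and every Lipschitz function is covered. A single estimator works in all cases, has the same functional limit as in the smooth theory, and permits feasible inference. Lower bounds valid for all estimators show that each threshold is sharp. In a scalar diffusion model, a bounded test function admits the rate $n^{1/4}$ if and only if it has a locally square-integrable derivative.

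**Keywords:** nonsmooth functionals, stochastic volatility matrix, microstructure noise, volatility jumps, stable central limit theorems, lower bounds.

## 1. Introduction

Many useful functions of a covariance matrix have kinks. Ordered eigenvalues are not differentiable where they meet. Optimal portfolio weights are not differentiable where a constraint starts to bind. Absolute correlations and exceedances over a threshold are simpler examples. With high-frequency data, such a function $g$ is studied through

$$S(g)_t=\int_0^t g(c_s)\,ds,\tag{1.1}$$

where $c$ is the volatility matrix of an Itô semimartingale.

For smooth $g$, the theory is well developed. Without noise, Jacod and Rosenbaum [1, 2] proved central limit theorems (CLT) for $g\in\mathcal C^3$. Later work removed growth conditions [3] and developed jackknife and kernel versions [4, 5]. Chen [6] combined this framework with pre-averaging [7]. His Theorem 1 is a functional stable CLT for $g\in\mathcal C^3$ under noise and jumps, at the rate $n^{1/4}$, which is optimal by [8]. That is the theorem improved here.

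For nonsmooth $g$, attention has centered on indicators. Li, Todorov and Tauchen [9] obtained consistency and rate bounds without noise, and [10] obtained consistency with noise. Neither gives a CLT on a fixed time span.

The closest work in spirit is that of Altmeyer [11, 12]. He proved CLTs for Riemann sums of Sobolev functions of a *directly observed* continuous nondegenerate semimartingale, together with lower bounds for Brownian motion. The idea that diffusion can make up for a missing derivative comes from there, and from [13, 14]. In our problem the process is latent, matrix-valued and discontinuous.

We obtain Chen's limit for the following classes. The last column holds for all estimators.

| Assumptions on volatility | The CLT holds for | The rate $n^{1/4}$ can fail for |
|---|---|---|
| those of [6] | $\mathcal C^2$ | $\mathcal C^s$, any $s<2$ |
| also nondegenerate, jump index $\beta\in(1,2)$ | $\mathcal C^\beta$ | $\mathcal C^s$, any $s<\beta$ |
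| also nondegenerate, jumps of finite variation | Sobolev $W^{1,p}_{\rm loc}$, including Lipschitz | each bounded scalar function outside $W^{1,2}_{\rm loc}$ |

Three obstacles stand in the way.

- *No Hessian.* The bias correction of [1, 6] evaluates second derivatives. We apply it to a smoothed function only, and estimate the remainder on a longer window.
- *Pointwise errors are too large.* The spot error is of order $n^{-1/8}$, so a Lipschitz bound yields only $n^{-1/8}$. A second factor $n^{-1/8}$ must come from averaging in time. This requires a Gaussian approximation of the spot error with no logarithmic loss.
- *Volatility jumps.* Small jumps can push $c$ toward a lattice too fine to be seen in the data, and so undo the averaging. This is why their activity sets the threshold.

Sections 2 and 3 give the model and the estimator. Section 4 states the results, and Section 5 gives applications. Assumptions and proofs are in the appendices.

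## 2. Setting

### 2.1. Signal

The $\mathbb R^d$-valued signal is

$$X_t=X_0+\int_0^tb_s\,ds+\int_0^t\sigma_s\,dW_s+J_t,\qquad c=\sigma\sigma^{\rm T}.$$

As in [6], the jumps $J$ have activity $\nu<1$, and $c$ is an Itô semimartingale with arbitrary leverage (Assumption A-$\nu$).

We write test functions as

$$g=f\circ\chi,\qquad \chi\in\mathcal C^3(\mathcal S,\mathcal O),\qquad f:\mathcal O\to\mathbb R^r\ \text{continuous}.\tag{2.1}$$

Here $\mathcal O\subset\mathbb R^m$ is open, and $\mathcal S$ is an open set of symmetric matrices containing the sets $\mathcal S_N$ of Assumption A-$\nu$. One may always take $\chi$ to be the identity, with $m=d(d+1)/2$.

To go below two derivatives we use Assumption A-$\beta$, where $\beta\in[1,2]$. It requires that:

- the jumps of $c$ have activity at most $\beta$, so that $\beta=1$ covers finite variation and continuous paths;
- volatility of volatility and leverage are Itô semimartingales;
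- $U=\chi(c)$ has a nondegenerate Brownian part.

Nondegeneracy is asked of $U$ only. The matrix $c$ itself may be driven by a few factors.

### 2.2. Noise

The observed process is $Y=X+e$. Given the signal, the $e_t$ are independent and centered, with covariance $\gamma_t$ and eight moments (Assumption A-$\gamma$).

### 2.3. Sampling

We observe $Y$ at the times $t_i=i\Delta_n$ in a fixed interval, with $\Delta_n\to0$. Write $\Delta^n_iY=Y_{t_i}-Y_{t_{i-1}}$.

### 2.4. Notations

The Euclidean norm of an array is $|\cdot|$, and a dot denotes full contraction. We put $x^{\otimes2}=x\otimes x$ and $x\odot y=x\otimes y+y\otimes x$. The $L^q$ norm of a random variable is $\|\cdot\|_q$.

For noninteger $s$, $\mathcal C^s$ is the local Hölder class, and $\|\cdot\|_{\mathcal C^s}$ is the global norm. The space $W^{1,p}$ consists of the $L^p$ functions with weak gradient in $L^p$.

Gaussian smoothing is $P_\Sigma f(x)=\mathbb Ef(x+\Sigma^{1/2}\mathsf Z)$ with $\mathsf Z\sim\mathcal N(0,I)$, and $P_t=P_{tI}$. Stable convergence of processes is written $\overset{\mathcal L-s(f)}{\longrightarrow}$.

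## 3. Methodology

### 3.1. Estimator of stochastic volatility matrix

Let $\varphi\ne0$ be continuous, zero outside $(0,1)$, and piecewise $\mathcal C^1$ with piecewise Lipschitz derivative. Put $\varphi^n_u=\varphi(u/l_n)$ and $\psi_n=\sum_u(\varphi^n_u)^2$, and define

$$\overline Y^n_h=\psi_n^{-1/2}\sum_{u=1}^{l_n-1}\varphi^n_u\Delta^n_{h+u}Y,\qquad \widehat Y^n_h=\frac1{2\psi_n}\sum_{u=0}^{l_n-1}(\varphi^n_{u+1}-\varphi^n_u)^2(\Delta^n_{h+u+1}Y)^{\otimes2}.$$

Up to a shift of indices, the spot estimators of [6] are

$$\widehat c(k)_i=\frac1{(k-l_n)\Delta_n}\sum_{h=i+1}^{i+k-l_n}\Big[(\overline Y^n_h)^{\otimes2}1_{\{|\overline Y^n_h|\le\nu_n\}}-\widehat Y^n_h\Big],\qquad \widehat\gamma_i=\frac1{2l_n}\sum_{h=i+1}^{i+l_n}(\Delta^n_{h+1}Y)^{\otimes2}.$$

### 3.2. Correction of nonlinearity bias

Let $\widehat c_i=\widehat c(k_n)_i$ and $N^n_t=\lfloor t/(k_n\Delta_n)\rfloor$. For smooth $G$, the estimator of [6], without its finite-sample factor, is

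$$\widehat S(G)^n_t=k_n\Delta_n\sum_{i=0}^{N^n_t-1}\Big[G(\widehat c_{ik_n})-\frac{\partial^2G(\widehat c_{ik_n})\cdot\Xi(\widehat c_{ik_n},\widehat\gamma_{ik_n})}{2k_n\Delta_n^{1/2}}\Big],$$

with $\Xi$ defined in (4.1).

### 3.3. Estimators of functionals

Let $f^{[n]}$ equal $f$ on $\{x\in\mathcal O:|f(x)|\le\Delta_n^{-1}\}$ and zero elsewhere. This truncation only ensures that Gaussian integrals exist. Put

$$f_n=P_{h_n^2}f^{[n]},\qquad g_n=f_n\circ\chi,\qquad \bar g_n=\big(P_{\epsilon_n^2}(f^{[n]}-f_n)\big)\circ\chi .$$

**Definition 1.** The estimator of $S(g)_t$ is

$$\check S(g)^n_t=\widehat S(g_n)^n_t+\Delta_n\sum_{i=1}^{\lfloor t/\Delta_n\rfloor-k'_n}\bar g_n\big(\widehat c(k'_n)_i\big).$$

A summand is set to zero when its spot estimate lies outside $\mathcal S$.

### 3.4. Tuning parameters

For constants $\theta,\varrho,\alpha>0$ we take

$$\begin{gathered}l_n=\lfloor\theta\Delta_n^{-1/2}\rfloor,\qquad k_n=\lfloor\varrho\Delta_n^{-\kappa}\rfloor,\qquad \nu_n=\alpha\Delta_n^\rho,\\ \tfrac23\vee\tfrac{2+\nu}4<\kappa<\tfrac34,\qquad \tfrac14+\tfrac{1-\kappa}{2-\nu}<\rho<\tfrac12,\\ k'_n=\lfloor\Delta_n^{-3/4}\rfloor,\qquad \epsilon_n=\Delta_n^{1/8},\qquad h_n=1/\log(1/\Delta_n).\end{gathered}\tag{3.1}$$

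The first two lines are the interior of the range in [6]. Nothing depends on $\beta$ or on the smoothness of $f$.

Here is the reason for the second window. At length $k'_n$, a plug-in sum has biases of order $\Delta_n^{1/4}$, which is why [6] avoids this length. We show that its whole error is at most $\Delta_n^{1/4}$ times a low-order norm of the test function. For $f-f_n$ this norm tends to zero, so these biases never have to be estimated.

## 4. Asymptotics and Inference

### 4.1. Elements

Put $\phi_0(s)=\int\varphi(u)\varphi(u-s)du$, $\phi_1(s)=\int\varphi'(u)\varphi'(u-s)du$ and $\Phi_{\mu\mu'}=\int_0^1\phi_\mu\phi_{\mu'}$. For matrices $x,z$, let

$$(x\diamond z)^{jk,j'k'}=x^{jj'}z^{kk'}+x^{jk'}z^{kj'}+x^{kj'}z^{jk'}+x^{kk'}z^{jj'},$$

$$\Xi(x,z)=\phi_0(0)^{-2}\big[\theta\Phi_{00}\,x\diamond x+2\theta^{-1}\Phi_{01}\,x\diamond z+\theta^{-3}\Phi_{11}\,z\diamond z\big].\tag{4.1}$$

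We regard $\Xi$ as a $d^2\times d^2$ matrix and $\partial g=(\partial f\circ\chi)\,\partial\chi$ as an $r\times d^2$ matrix.

**Definition 2.** $Z_\Xi(g)$ is a continuous process on an extension of the probability space. Conditionally on $\mathcal F$, it is centered Gaussian with independent increments and covariance

$$V_\Xi(g)_t=\int_0^t\partial g(c_s)\,\Xi(c_s,\gamma_s)\,\partial g(c_s)^{\rm T}ds .$$

This is the limit in [6]. In the Sobolev case below, Lemma 4 shows that $V_\Xi(g)$ is finite and does not depend on the version of $\partial f$.

### 4.2. Central limit theorem

**Theorem 1.** *Assume A-$\nu$, A-$\gamma$, (2.1) and (3.1). Suppose one of the following holds:*

*(a) $f\in\mathcal C^2$;*

*(b) A-$\beta$ holds with $1<\beta<2$, and $f\in\mathcal C^\beta$;*

*(c) A-$\beta$ holds with $\beta=1$, and $f\in W^{1,p}_{\rm loc}$ for some $p\ge2$ with $p>m$.*

*Then*

$$\Delta_n^{-1/4}\big[\check S(g)^n-S(g)\big]\overset{\mathcal L-s(f)}{\longrightarrow}Z_\Xi(g).$$

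Case (a) adds no assumption to [6]. Case (c) includes all locally Lipschitz $f$ in every dimension, and all of $W^{1,2}_{\rm loc}$ when $m=1$.

### 4.3. Confidence intervals

Define

$$\widehat V^n_t=k_n\Delta_n\sum_{i=0}^{N^n_t-1}\partial g_n(\widehat c_{ik_n})\,\Xi(\widehat c_{ik_n},\widehat\gamma_{ik_n})\,\partial g_n(\widehat c_{ik_n})^{\rm T}.$$

**Proposition 1.** *Under the conditions of Theorem 1, $\widehat V^n_t\to V_\Xi(g)_t$ in probability. Hence, in restriction to the event that $V_\Xi(g)_t$ is positive definite,*

$$(\Delta_n^{1/2}\widehat V^n_t)^{-1/2}\big[\check S(g)^n_t-S(g)_t\big]\overset{\mathcal L}{\longrightarrow}\mathcal N(0,I_r).$$

### 4.4. Sharpness

Take $d=1$, $t=1$, $\Delta_n=1/n$ and

$$X=\int\sqrt c\,dW,\qquad c=2+\tanh U,\qquad U=B+J^U,\qquad e_{t_i}\ \text{i.i.d. }\mathcal N(0,1).\tag{4.2}$$

Here $B$ is a standard Brownian motion and $J^U$ is a pure-jump martingale. The three objects $(B,J^U)$, $W$ and $e$ are independent. Let $\chi(x)=\operatorname{artanh}(x-2)$, so that $S(g)_1=\int_0^1f(U_s)ds$.

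An estimator is any measurable function of the observations. It may use full knowledge of the law of the model.

**Theorem 2.** *Let $J^U=0$, and let $f:\mathbb R\to\mathbb R$ be bounded and Borel. There are estimators with $\widetilde S_n-S(g)_1=O_p(n^{-1/4})$ if and only if $f$ agrees almost everywhere with a function in $W^{1,2}_{\rm loc}$.*

**Theorem 3.** *Let $1<s<\beta\le2$. There are a bounded $f\in\mathcal C^s$, a model (4.2) satisfying A-$\nu$, A-$\gamma$ and A-$\beta$, and $\eta>0$, such that every sequence of estimators satisfies*

$$\limsup_{n\to\infty}\mathbb P\big(|\widetilde S_n-S(g)_1|>n^{-1/4+\eta}\big)\ge\tfrac12 .$$

Thus, for each $\beta\in[1,2]$, the CLT holds for all $f\in\mathcal C^s$ and all models satisfying the three assumptions if and only if $s\ge\beta$. Taking $\beta=2$ shows that the exponent in case (a) is optimal.

## 5. Applications

Throughout this section, A-$\beta$ is assumed with $\beta=1$.

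### 5.1. PCA of high-frequency data

The eigenvalue CLTs in [6, 15] require a fixed pattern of multiplicities. By Weyl's inequality, the vector of ordered eigenvalues is Lipschitz. If the Brownian part of $c$ is nondegenerate, as for a nondegenerate Wishart process inside the cone, Theorem 1 applies to this vector with no condition on spectral gaps.

### 5.2. More examples

**Example 1 (Constrained portfolios).** For positive definite $c$, let $w(c)$ minimize $w^{\rm T}cw$ over a compact convex set, such as the simplex. Adding the first-order inequalities at $c$ and $c'$ gives

$$|w(c)-w(c')|\le K|c-c'|/\lambda_{\min}(c).$$

Under the same nondegeneracy, the time-averaged optimal weights therefore have confidence intervals of length $O_p(\Delta_n^{1/4})$, however often the active constraints change.

**Example 2 (Scalar summaries).** Let $\chi(c)$ be a correlation, a regression coefficient or a portfolio variance. Only this scalar needs a nonvanishing volatility. Theorem 1 then covers $f(x)=(x-x_0)_+$ and $f(x)=|x-x_0|^s$ for all $s>1/2$. By Theorem 2, a singularity with $0<s\le1/2$ cannot be allowed.

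## 6. Conclusion

Two derivatives are enough for rate-optimal inference on volatility functionals from noisy data, and in general they are needed. Under A-$\beta$, the exact requirement is $\beta$ derivatives.

The sharpness proved here concerns the rate and the order of smoothness. The limiting variance is that of pre-averaging and is not claimed to be efficient. For $m\ge2$, the integrability condition $p>m$ is not claimed to be optimal.

## Appendix A. Assumptions

A filtered space $(\Omega^{(0)},\mathcal F^{(0)},(\mathcal F^{(0)}_t),\mathbb P^{(0)})$ carries a multidimensional Brownian motion $W$ and a Poisson measure $\mathfrak p$ with compensator $\mathfrak q=dt\otimes\lambda(dx)$. Fix stopping times $\tau_N\uparrow\infty$, constants $K_N$, and bounded $\lambda$-integrable functions $\Gamma_N$.

For $\beta\in[1,2]$, call a process $H$ *$\beta$-regular* if

$$H_t=H_0+\int_0^tb^H_sds+\int_0^t\sigma^H_sdW_s+\int_0^t\!\!\int\delta^H(s,x)\,(\mathfrak p-\mathfrak q)(ds,dx),$$

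with $|H|+|b^H|+|\sigma^H|\le K_N$ and $|\delta^H|^\beta\le\Gamma_N$ on $[0,\tau_N]$. By Itô's formula, $\mathcal C^2$ maps preserve this property, after enlarging $K_N$ and $\Gamma_N$.

**Assumption A-$\nu$.** We have $J=\int\delta\,d\mathfrak p$, and $c$ is 2-regular. There are $\nu\in[0,1)$ and compact convex sets $\mathcal S_N$ such that $c\in\mathcal S_N$, $|b|\le K_N$ and $|\delta|^\nu\wedge1\le\Gamma_N$ on $[0,\tau_N]$, with $0^0=0$. Moreover,

$$\mathbb E\big(\sup\nolimits_{u\le s}|b_{(t+u)\wedge\tau_N}-b_{t\wedge\tau_N}|\ \big|\ \mathcal F^{(0)}_t\big)\le K_Ns^{1/2}.$$

**Assumption A-$\gamma$.** Given $\mathcal F^{(0)}$, the $e_t$ are independent. The conditional law of $e_t$ is $\mathcal F^{(0)}_t$-measurable and centered, with covariance $\gamma_t$. Its eighth moment is at most $K_N$ on $[0,\tau_N]$. The process $\gamma$ is 2-regular.

These are the assumptions of [6], in compensated form. Let $(\mathcal F_t)$ be the right-continuous filtration generated by $(\mathcal F^{(0)}_t)$ and the noise, and let $\mathcal F=\mathcal F^{(0)}\vee\sigma(e)$. Every $(\mathcal F^{(0)}_t)$-martingale is an $(\mathcal F_t)$-martingale.

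**Assumption A-$\beta$.** The process $c$ is $\beta$-regular. The spot covariance matrix $\Lambda$ of the Brownian part of $(X,c)$ is 2-regular. The spot covariance matrix $a$ of the Brownian part of $U=\chi(c)$ satisfies $a\succeq I/K_N$ on $[0,\tau_N]$.

Theorem 1 is local. It therefore extends to models that agree with such models on events of probability arbitrarily close to one, for instance those with unbounded compound Poisson jumps.

## Appendix B. Theoretical preliminaries for proofs

The constant $K$ changes from line to line. We write $E_s=\mathbb E(\cdot|\mathcal F_s)$ and $E^n_j=E_{t_j}$, and drop $n$ from $\Delta_n,l_n,\epsilon_n$.

**I. Localization.** Fix a horizon $T$ and an index $N$, and put $\tau=\tau_N\wedge T$. Stop $b,\sigma,c,\gamma$ at $\tau$. Delete the price jumps that occur after $\tau$ or exceed $N$. After $\tau$, use conditionally Gaussian noise with covariance $\gamma_\tau$.

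On $[0,T]$, this changes the model on an event whose probability vanishes as $N\to\infty$. So it suffices to treat the modified model up to time $\tau$. In that model the upper bounds of Appendix A hold at all times with a single $K$ and $\Gamma$, the price jumps are bounded, and $|\delta|^\nu\le\Gamma$.

For $H=c,\gamma$ and $x\le1$,

$$|E_s(H_{s+x}-H_s)|+E_s\sup_{u\le x}|H_{s+u}-H_s|^2\le Kx.\tag{B.1}$$

From now on, $\Lambda$ refers to the modified model and is zero at negative times. It is bounded. Under A-$\beta$, for $s\ge0$,

$$E_s\sup_{u\le x}|\Lambda_{s+u}-\Lambda_s|^2\le Kx+K\,\mathbb P(s\le\tau\le s+x\,|\,\mathcal F_s).\tag{B.2}$$

**II. Sums.** Let $\eta_j$ be $\mathcal F_{t_{j+L}}$-measurable, with $E^n_j\eta_j=0$ and $\|\eta_j\|_q\le1$ for some $q\ge2$. Splitting into $L$ martingales and applying Burkholder's inequality gives, for $k\ge L$,

$$\Big\|\max_{k'\le k}\Big|\sum_{j=i+1}^{i+k'}\eta_j\Big|\Big\|_q\le K\sqrt{kL}.\tag{B.3}$$

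The same holds conditionally on an initial $\sigma$-field.

**III. Stable convergence** [16, Theorem 2.2.15]. Let $\zeta^n_i$ be martingale differences on a deterministic grid of vanishing mesh, and let $E_{(i)}$ condition on the left endpoint of cell $i$. Suppose that, summing up to any time $t$, we have in probability:

- $\sum E_{(i)}(\zeta^n_i)^{\otimes2}\to V_t$, with $V$ continuous and adapted;
- $\sum E_{(i)}|\zeta^n_i|^4\to0$;
- $\sum E_{(i)}(\zeta^n_i\,\Delta_i\mathsf N)\to0$ whenever $\mathsf N$ is a bounded martingale or a component of $W$.

Then the partial sums converge functionally and stably to a continuous process that is conditionally centered Gaussian, with independent increments and covariance $V$.

**IV. Analysis.** Let $F^\sharp(x)=\sup_{y\ne0}|F(x+y)-F(x)|/|y|$ on $\mathbb R^m$. For $m<p\le\infty$,

$$\|F\|_{L^\infty}+\|F^\sharp\|_{L^p}\le K\|F\|_{W^{1,p}}.\tag{B.4}$$

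Indeed, for $m<q<p$, Morrey's inequality [17] bounds $(F^\sharp)^q$ by a multiple of the Hardy–Littlewood maximal function of $|\partial F|^q$. The maximal theorem then applies.

Let $a$ range over a compact set of positive definite matrices. Differentiating the Gaussian density shows that the kernels of $\partial_a^jP_{ta}$ and $t^{1/2}\partial_x\partial_a^jP_{ta}$ are bounded by $K_j$ times the kernel of $P_{Kt}$.

Put

$$\mathcal G_a=\int_0^\infty e^{-t}P_{ta}\,dt=(1-\tfrac12a\cdot\partial_x^2)^{-1}.$$

The Schauder and Calderón–Zygmund estimates [18, 19] state that $\partial_x^2\mathcal G_a$ is bounded, uniformly in $a$, for the $\mathcal C^s$ norm with noninteger $s>0$ and on $W^{1,p}$ with $1<p<\infty$. Its $a$-derivatives are sums of products of such operators, so they are bounded too.

**V. Gaussian approximation.** The next lemma uses Lindeberg's method with the remaining variance, as in [20].

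**Lemma 1.** *Let $\xi=\sum_{j=1}^k\xi_j$ be a sum of $\mathbb R^m$-valued martingale differences, with $\|\xi_j\|_8\le Kk^{-1/2}$ and conditional covariances $v_j$. Let $V\succeq0$ be nonrandom with $|V|\le K$. Suppose $\|\sum v_j-V\|_2\le K\varpi$, where $\varpi\ge k^{-1/2}$. If $|\Psi(y)|\le1+|y|$, then*

$$P_1\Psi(\xi)=P_{I+V}\Psi(0)+\sum_jH_j\cdot\xi_j+\mathcal R,\qquad \mathbb E|\mathcal R|\le K\varpi,$$

*with $H_j$ predictable and in $L^8$. If $|\Psi|\le1$, then also $\|\mathcal R\|_2\le K\varpi$.*

*Proof.* Let $y_j$ be the partial sums and $\Sigma_j=I+V-\sum_{j'\le j}v_{j'}$. This sequence of matrices is predictable and decreasing. Let $j^*$ be the last $j\le k$ with $\Sigma_j\succeq I/2$, so that $\{j\le j^*\}$ is predictable. Put $y^*=1+\max_j|y_j|$, or $y^*=1$ in the bounded case. Then $\|y^*\|_8\le K$.

For $I/2\preceq\Sigma\preceq KI$, the function $F(\Sigma,y)=P_\Sigma\Psi(y)$ and its derivatives are $O(1+|y|)$, or $O(1)$ in the bounded case. Also $\partial_\Sigma F=\frac12\partial_y^2F$. For $j\le j^*$, expanding at $(\Sigma_j,y_{j-1})$ gives

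$$F(\Sigma_j,y_j)-F(\Sigma_{j-1},y_{j-1})=\partial_yF\cdot\xi_j+\tfrac12\partial_y^2F\cdot(\xi_j^{\otimes2}-v_j)+O\big(y^*(|\xi_j|^3+|v_j|^{3/2})\big),$$

where we used that $v_j$ is bounded for $j\le j^*$.

Sum over $j\le j^*$. The second terms are martingale differences, and their sum has $L^2$ norm $O(k^{-1/2})$. By Hölder's inequality, so does the sum of the third terms. Finally,

$$|F(I,\xi)-F(\Sigma_{j^*},y_{j^*})|\le Ky^*|\Sigma_k-I|.$$

If $j^*=k$, this is the mean value theorem. Otherwise it holds because $|\Sigma_k-I|\ge1/2$. Both claims follow. ∎

## Appendix C. Derivation for Theorem 1 and Proposition 1

### C.1. Properties of the spot estimator

Let $k\in\{k_n,k'_n\}$ and $v=(k\Delta^{1/2})^{-1/2}$. Then $v\asymp\sqrt{l/k}$ and $\sqrt{k\Delta}\le Kv$. Put

$$z^0_j=\Delta^{-1/2}\!\int_{t_{j-1}}^{t_j}\!\sigma\,dW,\quad z^1_j=e_{t_j},\quad w^0_u=\frac{\varphi^n_u}{\sqrt{\psi_n}},\quad w^1_u=-\frac{\varphi^n_{u+1}-\varphi^n_u}{\sqrt{\psi_n\Delta}}.$$

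The $z^\mu_j$ are martingale differences with bounded conditional eighth moments, and $E^n_{j-1}(z^0_j\otimes z^1_j)=0$. The weights are $O(l^{-1/2})$ and vanish unless $0\le u<l$.

Fix $i$. For $i<j\le i+k$, define

$$Q^{\mu\mu'}_{jj'}=\sum_{h=i+1}^{i+k-l}w^\mu_{j-h}w^{\mu'}_{j'-h},\qquad A^\mu_j=\sum_{j'<j}\sum_{\mu'}Q^{\mu\mu'}_{jj'}z^{\mu'}_{j'},\qquad D_j=\frac{\sum_\mu z^\mu_j\odot A^\mu_j}{k-l},$$

and let $M_i=\sum_jD_j$. The coefficients $Q$ are bounded and vanish for $|j-j'|\ge l$. With $j^-=(j-l)\vee i$, Burkholder's inequality gives

$$E^n_{j^-}A^\mu_j=0,\qquad E^n_{j^-}|A^\mu_j|^8\le Kl^4,\qquad E^n_{j^-}|D_j|^8\le Kv^8k^{-4},\qquad E^n_i|M_i|^8\le Kv^8.\tag{C.1}$$

Let $\mathsf N$ be a square-integrable $(\mathcal F^{(0)}_t)$-martingale, and write $d\langle\int\sigma dW,\mathsf N\rangle=\Lambda^{\mathsf N}_sds$, with $\Lambda^{\mathsf N}_s=0$ for $s<0$. The noise is conditionally centered, so

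$$E^n_{j-1}(D_j\Delta^n_j\mathsf N)=\frac{1}{(k-l)\sqrt\Delta}\,A^0_j\odot E^n_{j-1}\int_{t_{j-1}}^{t_j}\Lambda^{\mathsf N}_s\,ds.\tag{C.2}$$

By (C.1), subtracting $\Lambda^{\mathsf N}_{s-l\Delta}$ from the integrand does not change the $E^n_i$-expectation. Hence

$$\sum_j|E^n_i(D_j\Delta^n_j\mathsf N)|\le\frac{K\Delta^{1/4}}{k\Delta}\int_{t_i}^{t_{i+k}}\big(E^n_i|\Lambda^{\mathsf N}_s-\Lambda^{\mathsf N}_{s-l\Delta}|^2\big)^{1/2}ds.\tag{C.3}$$

Below, $\iota\in(0,1/4)$ is a sufficiently small constant depending on (3.1).

**Lemma 2.** *We have*

$$\widehat c(k)_i-c_{t_i}=\Theta_i+M_i+R_i,\qquad \Theta_i=\sum_{j=i+1}^{i+k}\omega_j\Delta^n_jc,$$

*where $\Theta_i$ is bounded and the $\omega_j=1-(j-i)/k+O(l/k)$ are nonrandom numbers in $[0,1]$. Moreover, with norms conditional on $\mathcal F_{t_i}$:*

*(i) $\|R_i\|_1\le K\Delta^{1/4+\iota}$, $\|R_i\|_2\le Kv$ and $\|\widehat\gamma_i-\gamma_{t_i}\|_2\le K\Delta^{1/4}$;*

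*(ii) $\|v^{-2}\sum_jE^n_{j-1}D_j^{\otimes2}-\Xi(c_{t_i},\gamma_{t_i})\|_2\le Kv$;*

*(iii) $\max_{i\le T/\Delta}\operatorname{dist}(\widehat c(k)_i,\mathcal S_N)\to0$ in probability.*

*Proof.* Write $\Delta^{-1/2}\overline Y^n_h=y_h+\bar b_h+\bar J_h$, where $y_h=\sum_{j,\mu}w^\mu_{j-h}z^\mu_j$. The drift and jump parts satisfy

$$|\bar b_h|\le K\Delta^{1/4},\qquad|\bar J_h|\le K\Delta^{-1/4}\sum_{t_h<s\le t_{h+l}}|J_s-J_{s-}|.$$

*Jumps.* Let $y'_h=y_h+\bar b_h$ and $u=\nu_n/\sqrt\Delta$. Comparing $|y'_h|$ and $|\bar J_h|$ with $u/2$ gives

$$\eta_h:=\big|(y'_h+\bar J_h)^{\otimes2}1_{\{|y'_h+\bar J_h|\le u\}}-y_h'^{\otimes2}\big|\le5|y'_h|^21_{\{|y'_h|>u/2\}}+5u(|\bar J_h|\wedge u).$$

Truncate each $z^\mu_j$ at $\sqrt l$ and recenter it. This splits $y_h$ into two martingale sums. The first has bounded increments and bounded predictable variance, so all its moments are bounded. The second has fourth moment $O(l^{-2})$. Since $u$ grows like a power of $1/\Delta$, we get

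$$E^n_{h-1}|y'_h|^41_{\{|y'_h|>u/2\}}\le K\Delta.$$

Next, $x\wedge u$ is subadditive and at most $u^{1-\nu}x^\nu$. So the last term in the bound for $\eta_h$ has conditional mean at most $Ku^{2-\nu}\Delta^{-\nu/4}l\Delta$. With $\rho'=(2-\nu)(\rho-\frac14)>1-\kappa>\frac14$, this yields

$$E^n_{h-1}\eta_h\le K\Delta^{\rho'},\qquad E^n_{h-1}\eta_h^2\le K(\Delta+u^2\Delta^{\rho'})\le K.\tag{C.4}$$

The last step uses $\rho>3/8$. By (B.3), the average of the $\eta_h$ obeys both bounds claimed for $R_i$.

*Drift.* We have $y_h'^{\otimes2}-y_h^{\otimes2}=y_h\odot\bar b_h+O(\Delta^{1/2})$ and $\|y_h\odot\bar b_h\|_4\le K\Delta^{1/4}$. Freezing $b$ at $t_{h-1}$ gives $|E^n_{h-1}(y_h\odot\bar b_h)|\le K\Delta^{3/8}$. By (B.3), the average of these terms has $L^2$ norm $O(\Delta^{3/8}+\Delta^{1/4}v)$.

*Main terms.* Expand the average of $y_h^{\otimes2}-\widehat Y^n_h/\Delta$. The products with $j\ne j'$ sum to $M_i$. The rest is $(k-l)^{-1}$ times

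$$\sum_j\Big[\sum_{\mu,\mu'}Q^{\mu\mu'}_{jj}z^\mu_j\otimes z^{\mu'}_j-\tfrac12Q^{11}_{jj}(\Delta^n_{j+1}Y)^{\otimes2}\Big].$$

Each bracket is bounded in $L^4$, is $\mathcal F_{t_{j+1}}$-measurable, and has $E^n_{j-1}$-mean $Q^{00}_{jj}c_{t_{j-1}}+O(\Delta)$. So the rest equals $\sum_jQ^{00}_{jj}c_{t_{j-1}}/(k-l)$, up to $O(k^{-1/2})=O(\Delta^{1/3})$ in $L^2$.

The $Q^{00}_{jj}$ lie in $[0,1]$, sum to $k-l$, and equal one for $i+l\le j\le i+k-l$. Summation by parts turns the weighted average into $c_{t_i}+\Theta_i$. This proves the decomposition and the bounds on $R_i$. The bound on $\widehat\gamma_i$ follows directly from (B.1) and (B.3).

*Proof of (ii).* Put $C^\mu_j=E^n_{j-1}(z^\mu_j)^{\otimes2}$. The normalized sum in (ii) is the average over $j$ of

$$\Upsilon_j=\frac{k^2\sqrt\Delta}{(k-l)^2}\sum_\mu C^\mu_j\diamond(A^\mu_j)^{\otimes2},\qquad\|\Upsilon_j\|_2\le K.$$

For $i+l\le j\le i+k-l$ and $0<u<l$, Riemann summation gives $Q^{\mu\mu'}_{j,j-u}=q^{\mu\mu'}(u/l)/\phi_0(0)+O(1/l)$, where

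$$q^{00}=\phi_0,\qquad q^{01}=-q^{10}=\phi_0'/\theta,\qquad q^{11}=\phi_1/\theta^2.$$

Since $\phi_1=-\phi_0''$ and $\phi_0'(0)=\phi_0(1)=0$, we have $\int_0^1(\phi_0')^2=\Phi_{01}$. Freezing $c$ and $\gamma$ at $t_{j-l}$ therefore gives

$$E^n_{j-l}\Upsilon_j=\Xi(c_{t_{j-l}},\gamma_{t_{j-l}})+O(\Delta^{1/4}+l/k).$$

The remaining $O(l)$ indices contribute $O(l/k)$. Now apply (B.3) to $\Upsilon_j-E^n_{j-l}\Upsilon_j$, and (B.1) to the frozen values.

*Proof of (iii).* By (C.4), $\mathbb E\,k^{-1}\sum_{h\le T/\Delta+k}\eta_h\le K\Delta^{\rho'}/(k\Delta)\to0$. The variables $y_h'^{\otimes2}-\widehat Y^n_h/\Delta$ are bounded in $L^4$, with $E^n_{h-1}$-mean $c_{t_{h-1}}+O(\Delta^{1/4})$. Averages of $c$ lie in $\mathcal S_N$.

By (B.3), the largest centered average over $k$ consecutive values of $i$ has fourth moment $O(v^4)$. There are $O(1/(k\Delta))$ such groups, and $v^4/(k\Delta)=k^{-3}\Delta^{-2}\to0$. ∎

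### C.2. Spatial localization

This step follows the idea of [3]. By Lemma 2(iii), with probability tending to one all spot estimates lie in a compact neighborhood $\mathcal S'\subset\mathcal S$ of $\mathcal S_N$. We may therefore assume that $\chi$ is globally defined with $\|\chi\|_{\mathcal C^3}<\infty$.

Choose $\varsigma\in\mathcal C_c^\infty(\mathcal O)$ equal to one near $\chi(\mathcal S')$. For large $n$, the function $f^{[n]}-\varsigma f$ is $O(1/\Delta)$ and vanishes within a fixed distance of $\chi(\mathcal S')$. The Gaussian tail $e^{-1/(Kh_n^2)}$ is smaller than every power of $\Delta$. Replacing $f^{[n]}$ by $\varsigma f$ thus changes $\check S$ and $\widehat V$ by $o_p(\Delta)$.

From now on, $f$ has compact support and $f^{[n]}=f$. In case (c) we take $p<\infty$. Lemmas 3–5 concern real-valued functions, and their constants do not depend on the function.

### C.3. The smooth part

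Let $\mathsf m_n^2=\mathbb E\int_0^T|\Lambda_s-\Lambda_{s-l\Delta}|^2ds$. Translations are continuous in $L^2$, so $\mathsf m_n\to0$. Under A-$\beta$, (B.2) gives $\mathsf m_n\le K\Delta^{1/4}$.

**Lemma 3.** *With $k=k_n$,*

$$\mathbb E\sup_{t\le T}\Big|\widehat S(G)^n_t-S(G)_t-k\Delta\sum_{i<N^n_t}\partial G(c_{t_{ik}})\cdot M_{ik}\Big|\le K\Delta^{1/4}\big(\Delta^\iota\|G\|_{\mathcal C^3}+\mathsf m_n\|G\|_{\mathcal C^2}\big).$$

*Proof.* Take $\|G\|_{\mathcal C^3}=1$. Since $2/3<\kappa<3/4$, each of $k\Delta$, $v^3$ and $\Delta^{1/4}(k\Delta)^{1/4}$ is $O(\Delta^{1/4+\iota})$. On one block, with derivatives taken at its initial value $c$,

$$\begin{aligned}G(\widehat c)-G(c)={}&\partial G\cdot(M+\Theta)+\tfrac12\partial^2G\cdot M^{\otimes2}+\partial^2G\cdot(M\otimes\Theta)\\&+O(|R|+|\Theta|^2+|M|^3+|M|^2|\Theta|).\end{aligned}$$

The remainder has mean $O(\Delta^{1/4+\iota})$. By Lemma 2(i), the bias correction equals $\frac12v^2\partial^2G\cdot\Xi(c,\gamma)$ up to $O(v^3)$ in $L^1$.

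Three terms remain. Their conditional moments at the start of the block follow from (B.1), (C.1) and Lemma 2(ii):

| Term | Mean | $L^2$ norm |
|---|---|---|
| $\partial G\cdot\Theta-(k\Delta)^{-1}\int[G(c_s)-G(c)]ds$ | $O(k\Delta)$ | $O(\sqrt{k\Delta})$ |
| $\frac12\partial^2G\cdot(M^{\otimes2}-v^2\Xi)$ | $O(v^3)$ | $O(v^2)$ |
| $\partial^2G\cdot(M\otimes\Theta)$ | see below | $O(v(k\Delta)^{1/4})$ |

By Doob's inequality, each centered term contributes at most $K\sqrt{k\Delta}$ times its $L^2$ norm, which is $O(\Delta^{1/4+\iota})$.

In the last mean, the drift of $c$ gives $O(vk\Delta)$. By (C.3), the martingale part of $c$ gives at most $K\Delta^{1/4}\mathsf m_n\|G\|_{\mathcal C^2}$ after summation over blocks. The incomplete final block costs $O(k\Delta)$. ∎

### C.4. Averaging along the volatility path

With $\beta'=(1+\beta)/2$, define

$$[F]=\begin{cases}\|F\|_{\mathcal C^2}&\text{in case (a),}\\ \|F\|_{\mathcal C^{\beta'}}+\int\big(\|F\|_{\mathcal C^{\beta'}}\Gamma^{1/\beta}\big)\wedge\big(\|F\|_{\mathcal C^\beta}\Gamma\big)\,d\lambda&\text{in case (b),}\\ \|F\|_{W^{1,p}}&\text{in case (c).}\end{cases}$$

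In cases (b) and (c), put for $s\le\tau$

$$V_s=\tfrac13a_s+\partial\chi(c_s)\,\Xi(c_s,\gamma_s)\,\partial\chi(c_s)^{\rm T},\qquad \Sigma_s=I+V_s,\qquad\vartheta_s=(a_s,\Sigma_s).$$

The process $\vartheta$, stopped at $\tau$, is a $\mathcal C^2$ function of 2-regular processes, so it is 2-regular. It stays in a compact convex set $\mathcal K$ of pairs of positive definite matrices, which we take with nonempty interior.

Part (i) below is an estimate of Krylov's type [21]. The proof uses the Itô–Tanaka device [14], with $\vartheta$ as an additional state variable.

**Lemma 4.** *(i) In case (c), if $q\ge1$ and $m/2<q<\infty$, then $\mathbb E\int_0^\tau|F(U_s)|ds\le K\|F\|_{L^q}$ for all Borel $F$.*

*(ii) In cases (b) and (c),*

$$\mathbb E\sup_{t\le\tau}\Big|\int_0^t(P_{\epsilon^2\Sigma_s}F-F)(U_s)\,ds\Big|\le K\epsilon^2[F].$$

*Proof.* For smooth $u(\vartheta,x)$ with bounded derivatives, put $\mathcal Lu=u-\frac12a\cdot\partial^2_xu$ and

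$$u^*(x)=\max_{j\le2}\sup_{\vartheta\in\mathcal K}\big[\|\partial^j_\vartheta u(\vartheta,\cdot)\|_{L^\infty}+(\partial^j_\vartheta u(\vartheta,\cdot))^\sharp(x)\big].$$

Apply Itô's formula to $u(\vartheta_t,U_t)$. The only term with two $x$-derivatives is $\frac12a\cdot\partial_x^2u$. Hence, for $t\le\tau$,

$$\int_0^t\mathcal Lu(\vartheta_s,U_s)\,ds=\mathsf N_t+O\Big(\|u\|_{L^\infty}+\int_0^\tau u^*(U_s)\,ds+\int_0^\tau\!\!\int|\mathcal I_s|\,d\lambda\,ds\Big).\tag{C.5}$$

Here $\mathsf N$ is a martingale with $d\langle\mathsf N\rangle\le Ku^*(U_s)^2ds$. With $\vartheta'=\vartheta_{s-}+\delta^\vartheta$,

$$\mathcal I_s=u(\vartheta',U_{s-}+\delta^U)-u(\vartheta',U_{s-})-\partial_xu(\vartheta',U_{s-})\cdot\delta^U.$$

The rest of the jump compensator has integrand at most $Ku^*(|\delta^\vartheta|^2+|\delta^\vartheta||\delta^U|)\le Ku^*\Gamma$, and is included in the second error term. If $\beta=1$, then also $|\mathcal I_s|\le Ku^*(U_{s-})\Gamma$, so the last error term can be dropped.

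For $p'>m$, let $\langle u\rangle_{p'}$ be the supremum of $\|\partial_\vartheta^ju(\vartheta,\cdot)\|_{W^{1,p'}}$ over $\vartheta\in\mathcal K$ and $j\le\dim\mathcal K+3$. Sobolev's embedding in $\vartheta$ bounds a supremum over $\mathcal K$ by integrals of $\vartheta$-derivatives. Applying it to difference quotients in $x$, and then using (B.4), gives

$$u^*\le K\langle u\rangle_{p'}+u^{**}\qquad\text{with}\quad\|u^{**}\|_{L^{p'}}\le K\langle u\rangle_{p'}.\tag{C.6}$$

*(i)* It suffices to treat $0\le F\in\mathcal C^\infty_c$. The bound then says that the expected occupation measure has a density in the dual of $L^q$. Take $u=\mathcal G_aF$, so that $\mathcal Lu=F$. The kernel bounds of Appendix B and Young's inequality give

$$\langle u\rangle_{p'}\le K\|F\|_{L^q}\qquad\text{if }\ 0\le1/q-1/p'<1/m.$$

If $q>m$, choose $p'=\infty$ and take expectations in (C.5). If $m/2<q\le m$, choose an admissible $p'\in(m,\infty)$, and bound $\mathbb E\int_0^\tau u^{**}(U_s)ds$ by the case just proved.

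*(ii)* Gaussian smoothing does not increase $[F]$ and approximates $F$ uniformly. So we may assume that $F$ is smooth with bounded derivatives. Take

$$u(\vartheta,\cdot)=\tfrac12\int_0^1P_{t\epsilon^2\Sigma}\big(\Sigma\cdot\partial^2_x\mathcal G_aF\big)\,dt,\qquad\text{so that}\quad\mathcal Lu=\epsilon^{-2}(P_{\epsilon^2\Sigma}F-F).$$

By part IV of Appendix B, the maps $F\mapsto\partial^j_\vartheta u(\vartheta,\cdot)$ are bounded for the $W^{1,p}$ norm and for noninteger Hölder norms, uniformly in $\epsilon$ and $\vartheta$.

In case (c), (C.6) and part (i) with $q=p/2$ give $\mathbb E\int_0^\tau u^*(U_s)^2ds\le K[F]^2$. In case (b), $u^*\le K\|F\|_{\mathcal C^{\beta'}}$, and Taylor's formula gives $\int|\mathcal I_s|d\lambda\le K[F]$. In both cases, (C.5) and Doob's inequality finish the proof. ∎

### C.5. The rough part

**Lemma 5.** *In each of the three cases, with $k=k'_n$,*

$$\mathbb E\sup_{t\le\tau}\Big|\Delta\sum_{i=1}^{\lfloor t/\Delta\rfloor-k}P_{\epsilon^2}F\big(\chi(\widehat c(k)_i)\big)-\int_0^tF(U_s)\,ds\Big|\le K\Delta^{1/4}[F].$$

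*Proof.* Here $v\asymp\epsilon$ and $k\Delta\asymp\epsilon^2=\Delta^{1/4}$. For $s>0$, let $i=\lceil s/\Delta\rceil$, $\widehat c=\widehat c(k)_i$ and

$$\zeta_s=1_{\{s<\tau\}}\big[P_{\epsilon^2}F(\chi(\widehat c))-F(U_s)\big].$$

The right edge costs $O(\epsilon^2\|F\|_{L^\infty})$. It therefore suffices to bound $\mathbb E\sup_t|\int_0^t\zeta_sds|$.

*Step 1: fluctuations.* Lemma 2 gives $E_s|\widehat c-c_s|^2\le K\epsilon^2$, so $E_s\zeta_s^2\le K\epsilon^2F^\sharp(U_s)^2$. Moreover,

$$\mathbb E\int_0^\tau F^\sharp(U_s)^2ds\le K[F]^2.\tag{C.7}$$

This is immediate in cases (a) and (b). In case (c) it follows from (B.4) and Lemma 4(i).

The variable $\zeta_s$ is $\mathcal F_{s+2\epsilon^2}$-measurable. Apply Doob's inequality along each progression $u+2\epsilon^2\mathbb N_0$, and integrate over $u\in[0,2\epsilon^2]$. This gives

$$\mathbb E\sup_t\Big|\int_0^t(\zeta_s-E_s\zeta_s)\,ds\Big|\le K\epsilon\Big(\mathbb E\int_0^T\zeta_s^2\,ds\Big)^{1/2}\le K\epsilon^2[F].$$

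In case (a), Taylor's formula and $|E_s(\widehat c-c_s)|\le K\epsilon^2$ give $|E_s\zeta_s|\le K\epsilon^2[F]$, and the proof is complete.

For the other cases, put $\varpi_s^2=\epsilon^2+\mathbb P(s\le\tau\le s+2\epsilon^2|\mathcal F_s)$, so that $\mathbb E\int_0^T\varpi_s^2ds\le K\epsilon^2$. We shall show that, for $s<\tau$,

$$\big|E_s\zeta_s-(P_{\epsilon^2\Sigma_s}F-F)(U_s)\big|\le K\epsilon\,\varpi_s\big(F^\sharp(U_s)+[F]\big).\tag{C.8}$$

The lemma then follows from the Cauchy–Schwarz inequality, (C.7) and Lemma 4(ii). All norms below are conditional on $\mathcal F_s$.

*Step 2: the Gaussian term.* By Lemma 2, $\widehat c-c_s=Z+\mathcal J+R'$, where

$$Z=\sum_j\Big(D_j+\omega_j\int_{t_{j-1}}^{t_j}\sigma^c\,dW\Big),\qquad\mathcal J=\sum_j\omega_j\int_{t_{j-1}}^{t_j}\!\int\delta^c\,d(\mathfrak p-\mathfrak q).$$

Here $\|Z\|_8+\|\mathcal J\|_2\le K\epsilon$. Also $|R'|\le K\epsilon^2+R''$, where $R''=|R_i|+|c_{t_i}-c_s|$ satisfies $E_sR''\le K\epsilon^2\Delta^\iota$.

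Put $\xi=\epsilon^{-1}\partial\chi(c_s)Z$. Its $k$ martingale differences have $L^8$ norm $O(k^{-1/2})$. Its predictable covariance has three parts.

- The $D_j$ give $\partial\chi\,\Xi\,\partial\chi^{\rm T}$ at time $s$, up to $O(\epsilon)$ in $L^2$, by Lemma 2(ii).
- The Brownian integrals give $a_s/3$, up to $O(\varpi_s)$ in $L^2$. This follows from (B.2) and $\epsilon^{-2}\Delta\sum\omega_j^2=\frac13+O(\epsilon^2)$.
- By (C.2), the cross terms are averages over $j$ of bounded multiples of $\Delta^{1/4}A^0_j\odot\bar\Lambda_j$. Here $\bar\Lambda_j$ consists of entries of $\Delta^{-1}E^n_{j-1}\int_{t_{j-1}}^{t_j}\Lambda_udu$. These products are bounded in $L^2$. By (C.1), their $E^n_{j^-}$-means are unchanged when $\Lambda_s$ is subtracted from $\Lambda_u$, so these means are $O(\varpi_s)$ in $L^2$. By (B.3), the centered average is $O(\epsilon)$ in $L^2$.

Thus Lemma 1 applies with $V=V_s$ and $\varpi=\varpi_s$. Take $\Psi(y)=\epsilon^{-1}[F(U_s+\epsilon y)-F(U_s)]$, which satisfies $|\Psi(y)|\le F^\sharp(U_s)|y|$. We obtain

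$$\big|E_sP_{\epsilon^2}F(U_s+\epsilon\xi)-P_{\epsilon^2\Sigma_s}F(U_s)\big|\le K\epsilon\varpi_sF^\sharp(U_s).\tag{C.9}$$

It remains to replace $U_s+\epsilon\xi$ by

$$\chi(\widehat c)=U_s+\epsilon\xi+\partial\chi(c_s)\mathcal J+O\big(|Z|^2+|\mathcal J|^2\wedge|\mathcal J|+|R'|\big).\tag{C.10}$$

*Step 3: case (b).* Since $F$ is Lipschitz, the remainder in (C.10) costs $O(\epsilon^2[F])$. Expand $P_{\epsilon^2}F$ to first order in $\partial\chi(c_s)\mathcal J$. The error is at most

$$K\big(\|F\|_{\mathcal C^{\beta'}}|\mathcal J|\big)\wedge\big(\|F\|_{\mathcal C^\beta}|\mathcal J|^\beta\big).$$

The part $\mathcal J_A$ of $\mathcal J$ with marks in a set $A$ satisfies

$$E_s|\mathcal J_A|\le K\epsilon^2\int_A\Gamma^{1/\beta}d\lambda,\qquad E_s|\mathcal J_A|^\beta\le K\epsilon^2\int_A\Gamma\,d\lambda.$$

The second bound uses Burkholder's inequality and the subadditivity of $x^{\beta/2}$. Split the marks according to which entry attains the minimum in the definition of $[F]$. The expansion error then has mean $O(\epsilon^2[F])$.

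The linear term is $P_1[\partial F(U_s+\epsilon\,\cdot)](\xi)\,\partial\chi(c_s)\mathcal J$. Apply the bounded case of Lemma 1 to the first factor. The variable $\mathcal J$ is centered, and its increments are conditionally orthogonal to Brownian integrals and to the noise. So only $\mathcal R$ contributes, and the mean is $O(\epsilon\varpi_s[F])$. Together with (C.9), this proves (C.8).

*Step 4: case (c).* Let $\Pi_j=\int_{t_{j-1}}^{t_j}\int\Gamma\,d\mathfrak p$ and $\Pi=\sum_j\Pi_j$. Then $|\mathcal J|\le\Pi+K\epsilon^2$. Hence $\chi(\widehat c)=U_s+\epsilon(\xi+y)$, with

$$|y|\le K\epsilon+K\epsilon^{-1}(|Z|^2+\Pi+R''),\qquad E_s|y|\le K\epsilon.$$

Both $P_1\Psi$ and its gradient are bounded by $KF^\sharp(U_s)(1+|\cdot|)$. Therefore

$$|P_1\Psi(\xi+y)-P_1\Psi(\xi)|\le KF^\sharp(U_s)\big(|y|+|\xi|(|y|\wedge1)\big).$$

So (C.8) follows once we show $E_s|\xi|(|y|\wedge1)\le K\varpi_s$. The term with $Z$ is handled by $E_s|\xi||Z|^2\le K\epsilon^2$.

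For the term with $\Pi_j$, split $\xi$ into its increments before $j$, those from $j$ to $j+l$, and the later ones. By conditioning and (C.1), the first and third parts contribute $O(\Delta)$ to $E_s|\xi|\Pi_j$. The middle part has $L^8$ norm $O(\sqrt{l/k})=O(\Delta^{1/8})$, while $\|\Pi_j\|_{8/7}\le K\Delta^{7/8}$. So it also contributes $O(\Delta)$. Summing over $j$ gives $E_s|\xi|\Pi\le K\epsilon^2$.

Finally, with $x=\Delta^{-\iota}$,

$$E_s|\xi|\big((R''/\epsilon)\wedge1\big)\le x\,E_sR''/\epsilon+2E_s\Psi_x(\xi),\qquad\Psi_x(y)=(|y|-x/2)_+.$$

The first term is $O(\epsilon)$. Since $\Psi_x$ is convex, $\Psi_x\le P_1\Psi_x$. Lemma 1 then gives

$$E_s\Psi_x(\xi)\le P_{\Sigma_s}\Psi_x(0)+K\varpi_s\le K\varpi_s.\qquad∎$$

### C.6. Stable convergence in law

We have $[f-f_n]\to0$. In cases (a) and (c), this is the usual convergence of mollifiers. In case (b), the $\mathcal C^{\beta'}$ norm tends to zero and the $\mathcal C^\beta$ norm stays bounded, so dominated convergence applies. By Lemma 5, the second term in Definition 1 equals $S(g-g_n)_t+o_p(\Delta^{1/4})$, uniformly in $t\le\tau$.

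Next, $\|g_n\|_{\mathcal C^3}\le Kh_n^{-3}$. In case (a), $\|g_n\|_{\mathcal C^2}$ is bounded. In the other cases, $\mathsf m_n\le K\Delta^{1/4}$. So the bound in Lemma 3 is $o(\Delta^{1/4})$ for $G=g_n$.

With $k=k_n$, it remains to treat the martingale differences

$$\zeta^n_i=k\Delta^{3/4}H^n_{t_{ik}}M_{ik},\qquad H^n_s=\partial g_n(c_{t_{ik}})1_{\{t_{ik}<\tau\}}\quad\text{for }t_{ik}\le s<t_{(i+1)k}.$$

We have $H^n\to\partial g(c)1_{[0,\tau)}$ in $L^2(\mathbb P\otimes ds)$. Indeed, discretization costs $O(h_n^{-2}\sqrt{k\Delta})$. Also $\partial f_n\to\partial f$ uniformly in cases (a) and (b). In case (c) the convergence is in $L^p$, and Lemma 4(i) applies with $q=p/2$.

By Lemma 2(ii), the conditional covariances of the $\zeta^n_i$ therefore sum to $V_\Xi(g)_{t\wedge\tau}+o_p(1)$. By (C.1), their fourth moments sum to $O(k\Delta h_n^{-4})=o(1)$.

It remains to check the third condition in part III of Appendix B. For a square-integrable $(\mathcal F^{(0)}_t)$-martingale $\mathsf N$, (C.3) gives

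$$\mathbb E\sum_i|E^n_{ik}(\zeta^n_i\Delta_i\mathsf N)|\le K\Big(\mathbb E\int_0^T|\Lambda^{\mathsf N}_s-\Lambda^{\mathsf N}_{s-l\Delta}|^2ds\Big)^{1/2}\to0.$$

For any square-integrable $(\mathcal F_t)$-martingale, the left side is at most $K\|\mathsf N_T\|_2$. So it suffices to consider a total set of terminal values. We take products of a bounded $\mathcal F^{(0)}$-variable and bounded functions of finitely many variables $e_{s_j}$.

Between the times $s_j$, such a martingale is an $(\mathcal F^{(0)}_t)$-martingale multiplied by a bounded factor that is already known. The previous estimate applies there. Each of the finitely many blocks containing an $s_j$ contributes $O(\sqrt{k\Delta}/h_n)$. This proves Theorem 1.

By Lemma 2(i), replacing $(\widehat c,\widehat\gamma)$ by $(c,\gamma)$ in $\widehat V^n_t$ costs $O(v\|g_n\|^2_{\mathcal C^2})=o(1)$ in $L^1$. The convergence of $H^n$ then proves Proposition 1. ∎

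## Appendix D. Derivation for Theorem 2

### D.1. Information in a short block

In model (4.2), consider an interval $(u,u+\ell]$ with $0<\ell\le n^{-1/4}$. Its *block data* are $X_{u+\ell}-X_u$ and the variables $Y_{t_j}-X_u$ with $t_j\in(u,u+\ell]$.

Given the volatility path $x$, the block data are centered Gaussian with covariance $C(x)+I_0$, where $I_0=\operatorname{diag}(0,I)$. The map $C$ is linear and preserves order. The next lemma is a version of the eigenvalue computation in [8].

**Lemma 6.** *If $x\ge1$ and $y$ is a bounded complex function, then $A=(C(x)+I_0)^{-1/2}C(y)(C(x)+I_0)^{-1/2}$ satisfies $|A|\le Kn^{1/8}\sup|y|$.*

*Proof.* We may take $y$ real with $|y|\le1$. Let $A_1$ be the matrix for $y=1$. Then $-A_1\preceq A\preceq A_1\preceq I$, so

$$|A|^2\le\operatorname{tr}A_1^2\le\operatorname{tr}A_1\le\operatorname{tr}[(C(1)+I_0)^{-1}C(1)].$$

By interlacing, deleting the first coordinate lowers the last trace by at most one. The remaining block of $C(1)$ is dominated by $n^{-1}(j\wedge j')_{j,j'\le n\ell+1}$, whose $j$th largest eigenvalue is at most $Kn^{1/2}/j^2$. The trace is therefore at most $1+\sum_j1\wedge(Kn^{1/2}/j^2)\le Kn^{1/4}$. ∎

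In particular, for paths $x,x'$ with values in $[1,3]$, the Kullback–Leibler divergence between the laws of the block data is at most $Kn^{1/4}\sup|x-x'|^2$.

### D.2. Reduction

Sufficiency in Theorem 2 is Theorem 1(c) with $m=1$ and $p=2$. For necessity, suppose $\widetilde S_n-S(g)_1=O_p(n^{-1/4})$.

Let $\ell=1/\lceil n^{1/4}\rceil$. Let $\mathcal H$ be generated by the observations and all pairs $(B_{i\ell},X_{i\ell})$. Given $\mathcal H$, the segments of $B$ on different blocks are independent. Let $B'$ be a conditionally independent copy of $B$ given $\mathcal H$, and put

$$d_i(f)=\int_{i\ell}^{(i+1)\ell}[f(B_t)-f(B'_t)]\,dt,\qquad \mathcal D(f)=\sum_id_i(f).$$

The $d_i(f)$ are conditionally independent and symmetric. The estimator is equally accurate for $B$ and $B'$, so $\mathcal D(f)=O_p(\ell)$.

Let $\varsigma\in\mathcal C_c^\infty$ take values in $[0,1]$. Order the weights $\varsigma(B_{i\ell})$, sum by parts, and apply Lévy's maximal inequality conditionally on $\mathcal H$. This gives

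$$\mathbb P\Big(\Big|\sum_i\varsigma(B_{i\ell})d_i(f)\Big|>x\Big)\le2\,\mathbb P(|\mathcal D(f)|>x).$$

The differences $d_i(\varsigma f)-\varsigma(B_{i\ell})d_i(f)$ are orthogonal, with second moments $O(\ell^3)$. Hence $\mathcal D(\varsigma f)=O_p(\ell)$, and we may assume that $f$ has compact support.

With $\widehat f$ the Fourier transform, put

$$\mathsf r_n^2=\int|\widehat f(u)|^2\,(\ell^2u^2\wedge u^{-2})\,du.$$

We shall prove that, for large $n$,

$$\|\mathcal D(f)\|_2\ge\mathsf r_n/K,\qquad\|\mathcal D(f)\|_4\le K\mathsf r_n.\tag{D.1}$$

The Paley–Zygmund inequality then forces $\mathsf r_n=O(\ell)$. Monotone convergence gives $\int u^2|\widehat f(u)|^2du<\infty$, which proves the theorem.

### D.3. The second moment

The Fourier computation follows the observed case in [11, 12]. We first remove the effect of the price data.

Given the endpoints of a block, let $p_b$ be the density of its data when the segment is $b$. Let $\bar p$ be the average of $p_b$ under the bridge law. Relative to two independent bridges, the pair of segments of $B$ and $B'$ has density

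$$\int\frac{p_bp_{b'}}{\bar p}\ge\Big(\int\sqrt{p_bp_{b'}}\Big)^2\ge\exp\big(-K\sup|b-b'|^2/\ell\big).\tag{D.2}$$

This uses the Cauchy–Schwarz inequality, Jensen's inequality and Lemma 6.

Let $\mathsf w,\mathsf w'$ be standard Brownian motions on $[0,1]$ that share their endpoint and are independent given it. Put $\mathcal Z(u)=\int_0^1(e^{\mathrm iu\mathsf w_t}-e^{\mathrm iu\mathsf w'_t})dt$. Then

$$\mathbb E|\mathcal Z(u)|^2=4\iint_{s<t}e^{-u^2(t-s)/2}\big(1-e^{-u^2s(1-t)}\big)\,ds\,dt\ge(u^2\wedge u^{-2})/K,$$

as is seen by restricting to $s,t\in[\frac14,\frac34]$.

Also $\|\mathcal Z(u)\|_4\le K(|u|\wedge|u|^{-1})$. The first bound follows from $|e^{\mathrm ix}-1|\le|x|$, and the second from Itô's formula for $e^{\mathrm iu\mathsf w}$. Consequently, the lower bound survives restriction to $\Omega_0=\{\sup|\mathsf w|\vee\sup|\mathsf w'|\le K_0\}$, for a fixed large $K_0$.

For $i\ell\ge1/2$, the density of $B_{i\ell}$ is bounded below on a fixed neighborhood of the support of $f$. By (D.2) and Plancherel's identity,

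$$\mathbb Ed_i(f)^2\ge\frac{\ell^2}K\int|\widehat f(u)|^2\,\mathbb E\big[|\mathcal Z(u\sqrt\ell)|^21_{\Omega_0}\big]du\ge\frac{\ell\,\mathsf r_n^2}K.$$

Summing over $i$ proves the first part of (D.1).

### D.4. The fourth moment

Write $f=f_1+F''$, where $f_1$ carries the frequencies $|u|\le\ell^{-1/2}$ and $F\in W^{2,2}$ carries the rest. Then $\ell\|f_1'\|_{L^2}+\|F'\|_{L^2}\le K\mathsf r_n$.

By the Itô–Tanaka formula,

$$\tfrac12\int_0^1F''(B_t)\,dt=F(B_1)-F(0)-\int_0^1F'(B_t)\,dB_t.$$

We have $|F(B_1)-F(0)|\le\|F'\|_{L^2}|B_1|^{1/2}$. The Markov property and the bound $t^{-1/2}$ on the Brownian density give $\|\int_0^1F'(B_t)^2dt\|_2\le K\|F'\|_{L^2}^2$. Burkholder's inequality then yields $\|\mathcal D(F'')\|_4\le K\mathsf r_n$.

For $f_1$, let $o_i$ be the maximum of $|B_t-B_{i\ell}|$ on block $i$, and put $\eta_i(x)=o_i1_{\{|x-B_{i\ell}|\le o_i\}}$. By the Cauchy–Schwarz inequality,

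$$\Big(\int_{i\ell}^{(i+1)\ell}[f_1(B_t)-f_1(B_{i\ell})]\,dt\Big)^2\le\ell^2\int f_1'(x)^2\eta_i(x)\,dx.$$

The same holds for $B'$. The conditional Khintchine inequality and Minkowski's inequality give

$$\|\mathcal D(f_1)\|_4^2\le K\ell^2\|f_1'\|^2_{L^2}\sup_x\Big\|\sum_i\eta_i(x)\Big\|_2.$$

Now $\mathbb E\eta_i^2\le K\ell$, and $\mathbb E(\eta_j\,|\,B_t,\,t\le i\ell)\le K\sqrt{\ell/(1+j-i)}$ for $j\ge i$. The latter bounds have a bounded sum over $j$. Expanding the square shows that the supremum is bounded. This completes (D.1). ∎

## Appendix E. Derivation for Theorem 3

### E.1. Construction

We combine moment matching, as in [22], with dithered rounding [23]. Fix $\beta_0\in(s,\beta)$, put $\delta_0=(\beta_0-s)/4$, and take an integer $L>2/\delta_0$. For $j\ge1$, let

$$\mathsf h_j=2^{-j!},\qquad\lambda_j=\mathsf h_j^{-\beta_0},\qquad I_j=(1-2^{1-j},1-2^{-j}].$$

The lacunary series $f(x)=\sum_j\mathsf h_j^s\cos(\pi x/\mathsf h_j)$ is bounded and belongs to $\mathcal C^s$.

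Let $\mathsf s_j\in\{0,1\}$ be independent fair bits, drawn at time zero and not observed. During $I_j$, the process $U$ jumps at Poisson rate $\lambda_j$. At a jump it moves to the point of $\mathsf h_j(2\mathbb Z+\mathsf s_j)$ nearest to $U_-+2\mathsf h_j\mathsf u$. Here $\mathsf u$ is a fresh sum of $L-1$ independent uniform variables on $[-\frac12,\frac12]$. There are no jumps after time one.

Let $\mathsf b$ be the density of a sum of $L$ such uniform variables. Given the past, the jump divided by $2\mathsf h_j$ takes each value $y$ in a shifted lattice $y_0+\mathbb Z$ with probability $\mathsf b(y)$. The Fourier transform of $\mathsf b$ has zeros of order $L$ on $2\pi\mathbb Z\setminus\{0\}$. Poisson summation therefore gives

$$\sum_{y\in y_0+\mathbb Z}y^q\,\mathsf b(y)=\int y^q\,\mathsf b(y)\,dy,\qquad0\le q<L.\tag{E.1}$$

In particular, the jumps are centered. They are bounded by $L\mathsf h_j$, and $\sum_j\lambda_j\mathsf h_j^\beta<\infty$. So $J^U$ is a square-integrable martingale and $U$ is $\beta$-regular. All three assumptions hold with $a=1$ and $\tau_N=\inf\{t:|U_t|\ge N\}$.

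Below, $j\to\infty$ and $\mathsf h=\mathsf h_j$. We take $n=\lceil\mathsf h^{-8(1-\delta_0)}\rceil$, so that $\epsilon=n^{-1/8}\asymp\mathsf h^{1-\delta_0}$.

### E.2. The functional reveals the bit

Let $\mathsf c(x)=\cos(\pi x/\mathsf h)$. Every jump in $I_j$ resets $\mathsf c(U)$ to $(-1)^{\mathsf s_j}$. Itô's formula gives

$$\Big(\frac{\pi^2}{2\mathsf h^2}+\lambda_j\Big)\int_{I_j}\mathsf c(U_t)\,dt=(-1)^{\mathsf s_j}2^{-j}\lambda_j+O_p(\mathsf h^{-1}).$$

Before $I_j$, the expected number of jumps is $\mathsf h^{-o(1)}$. After $I_j$, the jump compensator of $\mathsf c(U)$ is at most $K\mathsf h^{-2}\sum_{j'>j}\lambda_{j'}\mathsf h_{j'}^2=o(1)$. By Itô's formula again, these two periods contribute $O_p(\mathsf h)$ to $\int\mathsf c(U_t)dt$. Since $1<\beta_0<2$,

$$\mathsf h^s\int_0^1\mathsf c(U_t)\,dt=(-1)^{\mathsf s_j}\mathsf a_j(1+o_p(1)),\qquad\mathsf a_j=2^{1-j}\pi^{-2}\mathsf h^{2-4\delta_0}.$$

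The terms of $f$ beyond the $j$th are uniformly $o(\mathsf a_j)$. The earlier terms have total $\mathcal C^2$ norm $\mathsf h^{-o(1)}$. By case (a) of Lemma 5 and localization, their integral has an estimator $S'_n$ with error $O_p(\epsilon^2\mathsf h^{-o(1)})=o_p(\mathsf a_j)$. Therefore

$$S(g)_1-S'_n=(-1)^{\mathsf s_j}\mathsf a_j(1+o_p(1)).\tag{E.2}$$

### E.3. The data do not reveal the bit

Consider a reference model in which the jumps in each $I_{j'}$, $j'\ge j$, are independent and distributed as $2\mathsf h_{j'}$ times a variable with density $\mathsf b$. Its law does not depend on $\mathsf s_j$. We show that, for either value of $\mathsf s_j$, the law of the data is within $o(1)$ of the reference law in total variation.

First suppress all jumps after some interval $I_{j''}$, in both models. Our bound will be uniform in $j''$. We may then let $j''\to\infty$, because for fixed $n$ the conditional Gaussian law of the data is continuous under bounded almost-everywhere convergence of the volatility path.

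Condition on the jump times. Replace the jump laws by the reference laws one at a time, from last to first. Consider the replacement at a time $u\in I_{j'}$. Condition on the past and on the later jump sizes, which are by now independent of everything else. Let $z$ be the size of the jump at $u$.

Put $\ell=\epsilon^2$, extending the observations beyond time one if necessary. For $t\ge u$, write

$$z+B_t-B_u=z\Big(1-\frac{t-u}\ell\Big)_++\widetilde B_t.$$

By the Cameron–Martin formula, $\widetilde B$ has density $\exp(z\widetilde B_{u+\ell}/\ell-z^2/(2\ell))$ relative to Wiener measure. Given $\widetilde B$, the volatility depends on $z$ only during $(u,u+\ell]$. So all later observations are generated from $\widetilde B$ and the block data by a kernel that does not involve $z$. The joint density of these two objects is

$$q_z=\exp\big(z\widetilde B_{u+\ell}/\ell-z^2/(2\ell)\big)\,p_z,$$

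where $p_z$ is a centered Gaussian density.

The function $\tanh$ is analytic and Lipschitz on a strip around $\mathbb R$. After whitening at $z=0$, the covariance of $p_z$ is $I+A(z)$, with $A$ analytic. By Lemma 6, $|A(z)|\le1/4$ for complex $|z|\le\epsilon/K$. Writing $I+A'=(I+A)^{-1}$, we get

$$\int|p_z|=|\det(I+A')|^{1/2}\det(I+\operatorname{Re}A')^{-1/2}\le K,$$

because both $\log|\det(I+A')|$ and $\log\det(I+\operatorname{Re}A')$ equal $\operatorname{Re}\operatorname{tr}A'+O(|A'|^2)$. The modulus of the exponential factor has Wiener mean $\exp((\operatorname{Im}z)^2/(2\ell))\le K$. Hence $\int|q_z|\le K$ on this disc.

By Cauchy's formula, the $i$th Taylor coefficient of $q_z$ has $L^1$ norm at most $K(K/\epsilon)^i$. By (E.1), the two laws of $z$ have the same moments of every order below $L$. Both are supported in $|z|\le L\mathsf h_{j'}=o(\epsilon)$. One replacement therefore costs at most $K(\mathsf h_{j'}/\epsilon)^L$ in total variation. Averaging over the jump times, the total cost is at most

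$$K\sum_{j'\ge j}\lambda_{j'}(\mathsf h_{j'}/\epsilon)^L\le K\mathsf h^{L\delta_0-\beta_0}\to0.$$

So no function of the data identifies $\mathsf s_j$ with probability above $\frac12+o(1)$.

Take $\eta=\delta_0/8$. Then $n^{-1/4+\eta}\le K\mathsf h^{2-3\delta_0}=o(\mathsf a_j)$. By (E.2), on the event $|\widetilde S_n-S(g)_1|\le n^{-1/4+\eta}$ the sign of $\widetilde S_n-S'_n$ identifies $\mathsf s_j$, outside a set of vanishing probability. That event therefore has probability at most $\frac12+o(1)$ along our sequence. ∎
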